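# Thermal states of quartic bosonic Hamiltonians are as hard to learn as arbitrary states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian states, the Gibbs states of quadratic Hamiltonians, can be learned from a number of copies that is polynomial in the number of modes and independent of the energy. We prove that both properties fail at degree four, the next degree at which Gibbs states exist. Learning Gibbs states of quartic Hamiltonians on $n+9$ modes takes at least as many copies as learning arbitrary $n$-mode states with the same bound on the photon number. This is $\Omega(16^n/(n\varepsilon^2))$ copies even below one photon per mode. The cause is a universality theorem: one explicit quartic Hamiltonian, with nine auxiliary modes and nine adjustable couplings, reproduces the spectrum, thermal states and dynamics of every Hamiltonian on every finite Fock cutoff, to any accuracy. Networks with only quadratic couplings and on-site Kerr terms do the same with $O(n)$ auxiliary modes. The couplings are large and finely tuned, and we quantify their role. On ten modes, with couplings of dynamic range $B$, the sample complexity lies between $(\log B)^{1-o(1)}$ and $O(\log^3B)$.

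## Introduction

Tomography of general continuous-variable states is expensive. The number of copies grows exponentially with the number of modes $n$ and polynomially with the energy $E$ [1]. Gaussian states are the basic exception. Bittel, Mele, Eisert and Mele [2] learn them to trace distance $\varepsilon$ from $O(n^3/\varepsilon^2)$ copies, plus an overhead that is essentially doubly logarithmic in $E$. The $n^3/\varepsilon^2$ term and a $\log\log E$ overhead are necessary for Gaussian measurements [3, 4]. With general measurements the answer is $\Theta(n^2/\varepsilon^2)$, with no energy bound [5]. There are also robust algorithms for states near the Gaussian family [6].

Ref. [2] asks whether energy-independent tomography extends to more general states. Since Gaussian states are thermal states of quadratic Hamiltonians, the first candidates are thermal states of quartic ones. These describe Kerr media, Bose–Hubbard models and anharmonic lattices, and they have only $O(n^4)$ parameters.

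There are reasons to expect that they are easy to learn. Any classical exponential family with $k$ parameters can be learned in total variation from $O(k/\varepsilon^2)$ samples, however large its parameters are [7]. Gibbs states of local spin Hamiltonians need polynomially many copies at polynomial inverse temperature [8]. This leads to the question we study:

> *Does knowing that a state is a thermal state of a quartic Hamiltonian make it easier to learn?*

We show that in the worst case this knowledge is worth at most nine modes. Every $n$-mode state, tensored with the vacuum of nine further modes, is a limit of Gibbs states from one nine-parameter quartic family, without any increase in the photon budget. Every lower bound for general tomography under a mean photon number constraint therefore applies to this family.

This follows from a universality theorem for Hamiltonians. In earlier universality results, some discrete resource grows with the target:

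- Bosonic control uses longer gate sequences or time-dependent pulses [9, 10].
- Arzani, Booth and Chabaud [11], in the closest earlier work, realize any single-mode Hamiltonian with photon cutoff $K$ exactly, by a polynomial of degree up to $3K$. See [12] for an energy-preserving version.
- Universal spin models [13] use more spins, even when the target is stored in the digits of a few couplings [14].

In our construction the degree, the number of auxiliary modes and the number of couplings are absolute constants. The Hamiltonian is time independent, and the system is not encoded.

We now fix notation. The trace distance is $D_{\rm tr}(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$. The number operator of mode $k$ is $\hat N_k$, and
$$\hat N=\sum_k\hat N_k,\qquad M=1+\sum_k\hat N_k^2 ,$$
where the sums run over all modes of the space in question. A *quartic Hamiltonian* is a Hermitian polynomial $H$ of degree four in the quadratures with $H\ge cM-C$ for some $c,C>0$. This condition guarantees that its Gibbs state $e^{-H}/\operatorname{Tr}e^{-H}$ exists. A *Kerr network* is a Hamiltonian
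$$H=H_2+\sum_kU_k\,a_k^{\dagger2}a_k^2,\qquad \deg H_2\le2,\quad U_k>0 .$$

Let $W_K$ be the span of the $n$-mode Fock states with fewer than $K$ photons, and let $h$ be Hermitian on $W_K$. A sequence of quartic Hamiltonians $H_r\ge M$ on $n+n'$ modes *simulates* $h$ if, for some constant $\nu$ with $h+\nu>0$,
$$\big\|H_r^{-1}-(h+\nu)^{-1}\otimes|0\rangle\langle0|\big\|\to0 . \tag{1}$$
Here $|0\rangle$ is the vacuum of the $n'$ auxiliary modes, and $(h+\nu)^{-1}$ is extended by zero outside $W_K$.

Equation (1) implies that the low spectrum of $H_r-\nu$ converges to the spectrum of $h$, while all other eigenvalues diverge. Gibbs states and time evolutions converge as well (Lemma 6).

## Results

### A universal quartic Hamiltonian

**Theorem 1** (Universality with nine auxiliary modes; see Thm. 10). *For every $n$ there are Hermitian polynomials $X_1,\dots,X_9$ of degree at most four on $n+9$ modes with the following property. For every $K$, every Hermitian $h$ on $W_K$ is simulated by Hamiltonians of the form*
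$$H=M+\theta_0+\theta_1X_1+\dots+\theta_9X_9 .$$
*In particular, for every $n$-mode state $\rho$, the state $\rho\otimes|0\rangle\langle0|$ is a trace-norm limit of Gibbs states of this family.*

The degree is optimal. Quadratic Hamiltonians give Gaussian states, and cubic ones are not bounded below. At least one auxiliary mode is necessary (Remark 11).

The construction uses the fact that a smooth function divisible by $x-y$ vanishes at $y$. Let $g(x)$ be the vacuum wavefunction of an auxiliary mode, and let $L\ge1$ be an affine function of the number operators of the other modes. If the equation
$$\sigma\otimes(e^{iT_1x}+e^{iT_2x})g-\xi\otimes g=(x-L^{-1})\phi$$
has a square-integrable solution $\phi$, then
$$\xi=(e^{iT_1/L}+e^{iT_2/L})\sigma .$$
We choose $L$ so that the eigenvalues of $L^{-1}$ are rationally independent. The two numbers $T_1,T_2$ then program any finite set of entries of this diagonal operator. A second auxiliary mode supplies a column index, which turns the diagonal operator into an arbitrary matrix.

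The vectors $\sigma$ and $\phi$ carry very large energy. We store them in branches of the wavefunction that are marked by one photon in a flag mode and have tiny amplitude. They determine the effective Hamiltonian while contributing almost nothing to the state or to its photon number.

### Universality using only Kerr nonlinearities

The operators $X_i$ contain products of four different mode operators. With more auxiliary modes, the standard on-site nonlinearity is enough.

**Theorem 2** (Kerr networks; see Thm. 15). *For every $K$, every Hermitian $h$ on $W_K$ is simulated by Kerr networks on $7n+45$ modes.*

The size of the network depends on neither $K$ nor the accuracy. In particular, every unitary on $W_K$ is approximated by the evolution under one time-independent Kerr network of this size.

### Tomography of quartic Gibbs states

Let $N_{\rm all}(n,E,\varepsilon)$ be the least number of copies needed to learn every $n$-mode state of mean photon number at most $E$ to trace distance $\varepsilon$, with probability $2/3$. Arbitrary collective measurements are allowed. Define $N_{\rm quartic}$ and $N_{\rm Kerr}$ in the same way, under the additional promise that the state is the Gibbs state of a quartic Hamiltonian or of a Kerr network.

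**Theorem 3** (Reduction from general tomography; see Thm. 16). *For all $n\ge1$ and $E,\varepsilon>0$,*
$$N_{\rm quartic}(n+9,E,\varepsilon)\ge N_{\rm all}(n,E,\varepsilon),\qquad N_{\rm Kerr}(7n+45,E,\varepsilon)\ge N_{\rm all}(n,E,\varepsilon).$$
*For integer $E\ge1$ and $\varepsilon$ below an absolute constant, both are $\Omega\big(\binom{n+E}{n}^2/\varepsilon^2\big)$.*

For fixed $n$ the bound is $\Omega(E^{2n}/\varepsilon^2)$. For $E=n$ it is $\Omega(16^n/(n\varepsilon^2))$. The first inequality holds even if the learner knows that the Hamiltonian lies in the family of Theorem 1, so that only nine numbers are unknown.

### Dependence on the size of the couplings

Say that a quartic Hamiltonian has *dynamic range* at most $B$ if, after adding a constant, $B^{-1}M\le H\le BM$. Gaussian tomography needs no promise of this kind. At degree four, the dependence on $B$ is polylogarithmic and cannot be removed.

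**Theorem 4** (Bounded dynamic range; see Thm. 18). *Fix a sufficiently small $\varepsilon>0$. As $B\to\infty$, the number $N$ of copies needed to learn Gibbs states of ten-mode quartic Hamiltonians of dynamic range at most $B$ satisfies*
$$\Omega\!\left(\frac{\log B}{(\log\log B)^5}\right)\le N\le O(\log^3B).$$

Thus no measurement strategy achieves a doubly logarithmic dependence on scale, as adaptive unsqueezing does for Gaussian states [2].

## Discussion

Among Gibbs states of polynomial Hamiltonians, efficient and energy-independent tomography stops at degree two. A small number of parameters does not suffice: a quantum exponential family with nine parameters can be as hard as the set of all states, whereas a classical one needs $O(1/\varepsilon^2)$ samples.

These are worst-case results, and the construction is not an experimental proposal. The upper bound in Theorem 18 shows that exponential hardness requires couplings of doubly exponential dynamic range. For learning interacting bosons, the conclusion is that bounds on the degree and on the photon number are not enough. A further assumption, such as a bound on the couplings, is required.

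Several questions remain. The least number of auxiliary modes lies between one and nine, and the exponent of $\log B$ lies between one and three. Our Hamiltonians use drives and squeezing, so we do not know whether number-conserving models, or Schrödinger operators with quartic potentials, are also hard to learn.

## Methods

We compare Hamiltonians through their ellipsoids $\{\Psi:\langle\Psi|H|\Psi\rangle\le1\}$, which avoids perturbation series in unbounded operators. Section I of the supplemental material sets this up. Sections II to V prove Theorems 1 to 4 in order.

Several ingredients are borrowed. Enforcing linear relations between marked branches by energy penalties comes from the Feynman–Kitaev construction, and auxiliary mediators come from perturbative gadgets [15]. Shen, Yang and Zhang [16] used Kronecker's theorem with the frequencies $1/(\pi+k)$ to build universal neural networks of fixed size. Lemma 12 is a standard Γ-convergence argument [17]. The arithmetic in Lemma 17 is a variant of Gödel's coding of sequences by the Chinese remainder theorem.

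---

# Supplemental material

## I. Notations and preliminaries

**Forms.** Let $\mathcal D$ be the domain of $\hat N$. A *finite vector* is a finite linear combination of Fock states. Every polynomial $A$ of degree at most two satisfies $\|A\Psi\|\le C_A\|(\hat N+1)\Psi\|$. On $s$ modes,
$$(\hat N+1)^2/(s+1)\le M\le(\hat N+1)^2 .$$
A quartic Hamiltonian therefore defines a closed form $H[\Psi]=\langle\Psi|H|\Psi\rangle$ on $\mathcal D$, with the finite vectors as a core. We identify $H$ with the associated self-adjoint operator, its Friedrichs extension. By the min–max principle, $e^{-\beta H}$ is trace class for all $\beta>0$.

Every Hamiltonian we construct has the form $H[\Psi]=M[\Psi]+\sum_j\|A_j\Psi\|^2$ with $\deg A_j\le2$.

**Results from the literature.**

1. *Kronecker's theorem.* If $y_1,\dots,y_r\in\mathbb R$ are linearly independent over $\mathbb Q$, then $\{(e^{iTy_1},\dots,e^{iTy_r}):T\ge0\}$ is dense in the torus.
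2. *Tomography lower bounds* [18]. For fixed success probability and $\varepsilon$ below an absolute constant, learning all states in dimension $D\ge2$ takes $\Omega(D^2/\varepsilon^2)$ copies. Learning all pure states takes $\Omega(D/(\varepsilon^2\log(D/\varepsilon)))$ copies.
3. *Hypothesis selection* [19]. Fix $\varepsilon>0$. Suppose $\rho$ is within trace distance $\eta$ of one of $m$ known states in finite dimension. Then $O_\varepsilon(\log^3m)$ copies suffice to find one within $3.01\eta+\varepsilon$ of $\rho$, with probability $0.9$. The bound does not depend on the dimension.
4. *Smooth numbers* [20]. For $X\ge y\ge2$, the number of positive integers up to $X$ with no prime factor above $y$ is $O(Xe^{-u/2})$, where $u=\log X/\log y$.

For $H\ge M$, write $\mathcal E(H)=\{\Psi\in\mathcal D:H[\Psi]\le1\}$. This is the image of the unit ball under $H^{-1/2}$, so
$$\sup_{\Psi\in\mathcal E(H)}|\langle\Phi|\Psi\rangle|^2=\langle\Phi|H^{-1}|\Phi\rangle .$$

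**Lemma 5** (Ellipsoids control inverses). *Let $\mathcal E,\mathcal E'$ be subsets of the unit ball at Hausdorff distance at most $\eta$. Let $\Gamma,\Gamma'$ be positive operators such that $\sup_{\Psi\in\mathcal E}|\langle\Phi|\Psi\rangle|^2=\langle\Phi|\Gamma|\Phi\rangle$ for all $\Phi$, and likewise for $\mathcal E',\Gamma'$. Then $\|\Gamma-\Gamma'\|\le2\eta$.*

*Proof.* For a unit vector $\Phi$, the two suprema of $|\langle\Phi|\Psi\rangle|$ lie in $[0,1]$ and differ by at most $\eta$. Their squares differ by at most $2\eta$. ∎

**Lemma 6** (Consequences of simulation). *Suppose $H_r$ simulates $h$, and let $D=\dim W_K$.*

*(a) The lowest $D$ eigenvalues of $H_r-\nu$ converge to those of $h$, and the next one tends to infinity.*

*(b) For each $\beta>0$, the Gibbs state of $\beta H_r$ converges in trace norm to $e^{-\beta h}/\operatorname{Tr}e^{-\beta h}\otimes|0\rangle\langle0|$. Its mean photon number converges to that of the limit.*

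*(c) For all real $t$ and $\psi\in W_K$, we have $e^{-it(H_r-\nu)}(\psi\otimes|0\rangle)\to e^{-ith}\psi\otimes|0\rangle$.*

*Proof.* Let $\Gamma=\lim H_r^{-1}$. Part (a) is Weyl's perturbation inequality for these compact operators. Their spectra lie in $[0,1]$, so $u(H_r^{-1})\to u(\Gamma)$ in norm for every continuous function $u$ on $[0,1]$.

For (b), take $u(y)=e^{-\beta/(2y)}$ with $u(0)=0$. Put $V_r=u(H_r^{-1})$ and $V=u(\Gamma)$. By min–max, $\|V_r\|_1\le\operatorname{Tr}e^{-\beta M/2}$. Hence
$$\|V_r^2-V^2\|_1\le\|V_r-V\|\,(\|V_r\|_1+\|V\|_1)\to0 ,$$
and the normalized states converge. Moreover,
$$\operatorname{Tr}(Me^{-\beta H_r})\le\operatorname{Tr}(H_re^{-\beta H_r})\le(2/\beta)\|V_r\|_1 .$$
The second moments of $\hat N$ are thus bounded, so the first moments converge.

For (c), take $u(y)=ye^{-it/y}$ and $\chi=(h+\nu)\psi\otimes|0\rangle$. Since $H_r^{-1}\chi\to\psi\otimes|0\rangle$,
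$$e^{-itH_r}(\psi\otimes|0\rangle)=u(H_r^{-1})\chi+o(1)\to u(\Gamma)\chi=e^{-it(h+\nu)}\psi\otimes|0\rangle.\qquad∎$$

## II. A universal quartic Hamiltonian

The system has annihilation operators $a_1,\dots,a_n$ and Fock basis $|m\rangle$. We write $|m|=\sum_km_k$. The nine auxiliary modes are:

- a *label* mode $b$, with Fock basis $|j\rangle$;
- a *pointer* mode, with quadratures $x$ and $p=-i\partial_x$;
- six *flag* modes $c_1,\dots,c_6$;
- a *mediator* mode $d$.

Their total number operator is $\hat N_{\rm aux}$. We call system $\otimes$ label $\otimes$ pointer the *register*. On the pointer, put
$$g(x)=\pi^{-1/4}e^{-x^2/2},\qquad g_t(x)=e^{itx}g(x),\qquad\nabla=x+ip,$$
so that $(\nabla-it)g_t=0$.

The parameters are $\alpha>0$, $R\ge1$, $T_1,T_2\ge0$ and $\lambda\in(0,1)$, together with an operator
$$L=\omega+\omega_0b^\dagger b+\sum_{k=1}^n\omega_ka_k^\dagger a_k,\qquad\omega\ge1,\quad\omega_0,\dots,\omega_n\ge0 .$$
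Write $\tilde c_i=c_i/\lambda$, and define the quadratic polynomials
$$
\begin{aligned}
A_{1,k}&=(a_k-\alpha)\tilde c_1\quad(1\le k\le n), & A_5&=\tilde c_1-\tilde c_2-x\tilde c_4,\\
A_2&=(\nabla-iT_1)\tilde c_1, & A_6&=\tilde c_5-\lambda^{-2}d\,\tilde c_6,\\
A_3&=(\nabla-iT_2)\tilde c_2, & A_7&=\tilde c_1+\tilde c_2-1-(b^\dagger-1)\tilde c_3-x\tilde c_5+\tilde c_6,\\
A_4&=\nabla\tilde c_3, & A_8&=\lambda^{-3}d-\lambda^{-1}L .
\end{aligned}
$$
The Hamiltonian is
$$H=M+R^{-2}\tilde c_1^\dagger\tilde c_1+\lambda^{-3/2}\hat N_{\rm aux}+\lambda^{-1}\sum_AA^\dagger A, \tag{S1}$$
where $A$ runs over these $n+7$ polynomials.

Let $|\alpha\rangle=\sum_m\kappa_m|m\rangle$ be the normalized coherent state with amplitude $\alpha$ in each system mode. All $\kappa_m$ are positive. On the label mode, let $|w\rangle=\sum_j|j\rangle/\sqrt{j!}$. Then
$$\langle w|0\rangle=1,\qquad\langle w|(b^\dagger-1)=0 .$$
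The operator $f=e^{iT_1/L}+e^{iT_2/L}$ is diagonal, with entries $f(m,j)$. Define a bounded map $F$ from the label space to the system space by
$$F\gamma=\langle w|\,f\,(|\alpha\rangle\otimes\gamma),\qquad F_{mj}=\frac{\kappa_m\,f(m,j)}{\sqrt{j!}} . \tag{S2}$$
We will show that $F$ determines the low-energy part of $H$. The first step is a stable form of the divisibility argument.

**Lemma 7** (Approximate divisibility). *Let $0\le X\le1$ be diagonal in the Fock basis of system $\otimes$ label. Let $\sigma_l$ be finitely many vectors in that space, let $|t_l|\le T$, and let $v$ be a register vector in the domain of $x$. If*
$$\Big\|\sum_l\sigma_l\otimes g_{t_l}-(x-X)v\Big\|\le\eta,$$
*then for every $\tau>0$,*
$$\Big\|\sum_le^{it_lX}\sigma_l\Big\|\le3\Big(\tau^{-1/2}\eta+\tau^{1/2}\|v\|+\tau(T+1)\sum_l\|\sigma_l\|\Big).$$

*Proof.* A register vector $\phi$ is a family of functions $\phi_{mj}(x)$. Let $(\mathcal A\phi)_{mj}$ be the average of $\phi_{mj}$ over the interval $[X(m,j),X(m,j)+\tau]$. Cauchy–Schwarz gives
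$$\|\mathcal A\|\le\tau^{-1/2},\qquad\|\mathcal A(x-X)v\|\le\tau^{1/2}\|v\| .$$
Since $|g_t'|\le|t|+1$, we also have $\|\mathcal A(\sigma_l\otimes g_{t_l})-g_{t_l}(X)\sigma_l\|\le\tau(T+1)\|\sigma_l\|$. The bracket in the claim therefore bounds $\|g(X)\sum_le^{it_lX}\sigma_l\|$. Finally, $g\ge1/3$ on $[0,1]$. ∎

**Proposition 8** (The effective Hamiltonian). *There is an absolute constant $C$ for which the following holds. Let $G$ map the label space to the system space, with $\|G\|\le1$ and $G_{mj}=0$ unless $|m|<K$ and $j<K$. Put*
$$\Gamma_G=G(1+G^\dagger MG)^{-1}G^\dagger,\qquad Y=2+n+K+\alpha+R+T_1+T_2+\omega+\sum_{k=0}^n\omega_k .$$
*If $\|M^{1/2}(RF-G)\|\le\delta\le1$ and $\lambda\le(\delta/Y)^C$, then*
$$\big\|H^{-1}-\Gamma_G\otimes|0\rangle\langle0|\big\|\le CK\delta .$$

*Proof.* All implied constants are absolute. Consider the set
$$\mathcal E_G=\{G\gamma\otimes|0\rangle:M[G\gamma]+\|\gamma\|^2\le1\}.$$
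It lies in the unit ball and corresponds to $\Gamma_G\otimes|0\rangle\langle0|$ in the sense of Lemma 5. It suffices to show that $\mathcal E(H)$ and $\mathcal E_G$ are at Hausdorff distance $O(K\delta)$.

*First direction.* Let $\Psi\in\mathcal E(H)$. Then
$$\sum_A\|A\Psi\|^2\le\lambda,\qquad\hat N_{\rm aux}[\Psi]\le\lambda^{3/2}.$$
Let $\Pi$ be the partial inner product with the vacuum of the flags and the mediator. Define register vectors $\phi_0=\Pi\Psi$ and $\phi_i=\Pi\tilde c_i\Psi$ for $1\le i\le6$. They lie in the domain of the number operator. Let $\psi$ be the partial inner product of $\Psi$ with the vacuum of all nine auxiliary modes. The bound on $\hat N_{\rm aux}$ gives
$$\|\phi_i\|\le\lambda^{-1/4},\qquad\|\Psi-\psi\otimes|0\rangle\|\le\lambda^{3/4},\qquad\|\phi_0-\psi\otimes|0\rangle\otimes g\|\le\lambda^{3/4}.$$

Apply $\Pi$ to $A_{1,k}\Psi$ and $A_2\Psi$. This gives
$$\sum_k\|(a_k-\alpha)\phi_1\|^2+\|(\nabla-iT_1)\phi_1\|^2\le\lambda .$$
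The left side is the form of a displaced oscillator with spectral gap at least one. We project $\phi_1$ onto its kernel, and treat $A_3$ and $A_4$ in the same way. We obtain
$$\phi_1=\sigma\otimes g_{T_1}+O(\lambda^{1/2}),\quad\phi_2=\sigma_2\otimes g_{T_2}+O(\lambda^{1/2}),\quad\phi_3=\sigma_3\otimes g+O(\lambda^{1/2}).$$
The vectors $\sigma,\sigma_2,\sigma_3$ have norm at most $\lambda^{-1/4}$. Moreover, $\sigma=R|\alpha\rangle\otimes\gamma$ for a label vector $\gamma$ with $R\|\gamma\|\le\|\phi_1\|$. Since $M$ is diagonal in the Fock basis, the first two terms of (S1) give
$$M[\psi]+\|\gamma\|^2\le1. \tag{S3}$$

We will use Lemma 7 twice with $\tau=\lambda^{3/4}$. Both times $\eta=O(\lambda^{1/2})$ and all vectors have norm $O(\lambda^{-1/4})$. Since $Y\le\lambda^{-3/8}$, the resulting bound is $O(\lambda^{1/8})$.

From $\Pi A_5\Psi$ we get
$$\sigma\otimes g_{T_1}-\sigma_2\otimes g_{T_2}-x\phi_4=O(\lambda^{1/2}).$$
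Lemma 7 with $X=0$ gives $\sigma_2=\sigma+O(\lambda^{1/8})$.

Next, $\Pi c_6$ is a contraction, and
$$\Pi A_6\Psi+\Pi c_6A_8\Psi=\phi_5-L\phi_6 .$$
As $L\ge1$, it follows that $\phi_6=L^{-1}\phi_5+O(\lambda^{1/2})$.

Let $Q=(b^\dagger b+1)^{-1/2}$. It commutes with $x$ and $L$, and $\|Q(b^\dagger-1)\|\le2$. Put $\xi=\psi\otimes|0\rangle+(b^\dagger-1)\sigma_3$. Then $Q\Pi A_7\Psi=O(\lambda^{1/2})$ becomes
$$Q\sigma\otimes g_{T_1}+Q\sigma_2\otimes g_{T_2}-Q\xi\otimes g-(x-L^{-1})Q\phi_5=O(\lambda^{1/2}).$$
Lemma 7 with $X=L^{-1}$, together with the estimate for $\sigma_2$, gives
$$Q(f\sigma-\xi)=O(\lambda^{1/8}).$$
Take the partial inner product with $Q^{-1}|w\rangle$, whose squared norm is $2e$. Since $\langle w|\xi=\psi$ and $\langle w|f\sigma=RF\gamma$, we conclude that
$$\psi=RF\gamma+O(\lambda^{1/8})=G\gamma+O(\delta).$$

The projector onto $W_K$ fixes $G\gamma$ and commutes with $M$, and $M\le K^2$ on $W_K$. Hence $M[G\gamma]^{1/2}\le M[\psi]^{1/2}+O(K\delta)$. By (S3), dividing $G\gamma\otimes|0\rangle$ by $1+O(K\delta)$ gives an element of $\mathcal E_G$. This element is within $O(K\delta)$ of $\Psi$.

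*Second direction.* Let $M[G\gamma]+\|\gamma\|^2\le1$. We may assume that $\gamma_j=0$ for $j\ge K$. Put
$$\sigma=R|\alpha\rangle\otimes\gamma,\qquad\xi=f\sigma,\qquad\psi=\langle w|\xi=RF\gamma .$$
Write $\xi=\sum_{j<K}\xi_j\otimes|j\rangle$, and define
$$\sigma_3=\sum_{0\le l<j<K}\sqrt{l!/j!}\;\xi_j\otimes|l\rangle .$$
Comparing components shows that $(b^\dagger-1)\sigma_3=\xi-\psi\otimes|0\rangle$. Now set
$$\phi_0=\psi\otimes|0\rangle\otimes g,\quad\phi_1=\sigma\otimes g_{T_1},\quad\phi_2=\sigma\otimes g_{T_2},\quad\phi_3=\sigma_3\otimes g,$$
$$\phi_4=i\int_{T_2}^{T_1}\sigma\otimes g_t\,dt,\qquad\phi_5=i\sum_{l=1}^2\int_0^{T_l}e^{i(T_l-t)/L}\sigma\otimes g_t\,dt,\qquad\phi_6=L^{-1}\phi_5 .$$
Evaluating the integrals gives
$$x\phi_4=\phi_1-\phi_2,\qquad x\phi_5-\phi_6=\phi_1+\phi_2-\xi\otimes g=\phi_1+\phi_2-\phi_0-(b^\dagger-1)\phi_3 . \tag{S4}$$

In each $\phi_i$ the label is below $K$, and the component at $|m\rangle$ has norm at most $Y^{O(1)}\kappa_m$. The pointer is a superposition, of total weight $O(Y)$, of coherent states $g_t$ with $0\le t\le Y$. Moments of coherent states are polynomial in their amplitudes, so $\|(\hat N+1)^2\phi_i\|\le Y^{O(1)}$.

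Let $|\mathrm{vac}\rangle$ be the vacuum of the flags and the mediator, and define
$$\Phi=\phi_0\otimes|\mathrm{vac}\rangle+\lambda\sum_{i=1}^6\phi_i\otimes c_i^\dagger|\mathrm{vac}\rangle,\qquad\Psi=(1+\lambda^2d^\dagger L)\Phi .$$
Then $\tilde c_i\Phi=\phi_i\otimes|\mathrm{vac}\rangle$ and $d\Psi=\lambda^2L\Phi$. By the definitions and (S4), the operators $A_{1,k},A_2,\dots,A_5$ annihilate $\Phi$, and
$$A_7\Phi=-\lambda\sum_i\phi_i\otimes c_i^\dagger|\mathrm{vac}\rangle .$$
Replacing $\Phi$ by $\Psi$ changes each of these outputs by at most $\lambda^2Y^{O(1)}$. For the two remaining operators,
$$A_6\Psi=\lambda^2L\phi_5\otimes d^\dagger|\mathrm{vac}\rangle,\qquad A_8\Psi=-\lambda\,d^\dagger L^2\Phi .$$
Thus $\sum_A\|A\Psi\|^2\le\lambda^2Y^{O(1)}$. We also have
$$\|(\hat N+1)(\Psi-\psi\otimes|0\rangle)\|\le\lambda Y^{O(1)},\qquad\|\tilde c_1\Psi\|\le R\|\gamma\|+\lambda^2Y^{O(1)} .$$
In particular $\hat N_{\rm aux}[\Psi]\le\lambda^2Y^{O(1)}$. Inserting these bounds in (S1) gives
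$$H[\Psi]^{1/2}\le(M[\psi]+\|\gamma\|^2)^{1/2}+\lambda^{1/4}Y^{O(1)}\le1+O(\delta),$$
where the last step uses $\|M^{1/2}(\psi-G\gamma)\|\le\delta$. Dividing $\Psi$ by $1+O(\delta)$ gives an element of $\mathcal E(H)$ within $O(\delta)$ of $G\gamma\otimes|0\rangle$. ∎

It remains to make $RF$ close to a given $G$. Put $z_{mj}=G_{mj}\sqrt{j!}/(R\kappa_m)$. Bounding the operator norm by the Hilbert–Schmidt norm gives
$$\|M^{1/2}(RF-G)\|^2\le\sum_{m,j}v_{mj}\,|f(m,j)-z_{mj}|^2,\qquad v_{mj}=\frac{R^2\langle m|M|m\rangle\kappa_m^2}{j!}. \tag{S5}$$
The weights $v_{mj}$ are summable and do not depend on $T_1,T_2$.

**Lemma 9** (Programming a matrix). *Fix $\alpha=1$ and*
$$L=\pi+b^\dagger b+\sum_{k=1}^n2^{k/(n+1)}a_k^\dagger a_k .$$
*For every $G$ with finitely many nonzero entries and every $\delta>0$, there are $R,T_1,T_2$ such that $\|M^{1/2}(RF-G)\|\le\delta$.*

*Proof.* Choose $R\ge1$ so that all $|z_{mj}|\le2$. Then choose a finite set $I$ of pairs $(m,j)$ whose complement has total weight at most $\delta^2/32$. Since $|f-z|\le4$, the complement contributes at most $\delta^2/2$ to (S5).

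By Eisenstein's criterion, the numbers $2^{k/(n+1)}$ with $0\le k\le n$ are linearly independent over $\mathbb Q$. Hence $L(m,j)=\pi+y_{mj}$ with distinct algebraic numbers $y_{mj}$. A nontrivial rational relation $\sum_Iq_{mj}/(\pi+y_{mj})=0$ would make $\pi$ a zero of a nonzero rational function with algebraic coefficients. So the numbers $1/L(m,j)$ are rationally independent.

Each $z_{mj}$ is a sum of two complex numbers of modulus one. By Kronecker's theorem we can choose $T_1$ so that $e^{iT_1/L}$ approximates the first summands on $I$, and $T_2$ so that $e^{iT_2/L}$ approximates the second. The contribution of $I$ can thus be made smaller than $\delta^2/2$. ∎

**Theorem 10** (Universality). *With $\alpha$ and $L$ as in Lemma 9, every Hermitian $h$ on every $W_K$ is simulated by Hamiltonians (S1). All of them have the form $M+\theta_0+\sum_{i=1}^9\theta_iX_i$, where the $X_i$ depend only on $n$.*

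*Proof.* Choose $\nu$ so that $h'=h+\nu-M\ge1$ on $W_K$. Let $D=\dim W_K\ge K$. Let $U$ map the label states $|0\rangle,\dots,|D-1\rangle$ onto the Fock basis of $W_K$ and annihilate the other label states. For $G=h'^{-1/2}U$ we have $\|G\|\le1$ and, on $W_K$,
$$\Gamma_G=h'^{-1/2}\big(1+h'^{-1/2}Mh'^{-1/2}\big)^{-1}h'^{-1/2}=(h+\nu)^{-1}.$$
Apply Lemma 9, then Proposition 8 with cutoff $D$, and let $\delta\to0$. This proves (1).

To count the operators, first set $T_1=T_2=0$. The last term of (S1) is then the constant $\lambda^{-1}$ plus four fixed operators multiplied by $\lambda^{-2},\lambda^{-3},\lambda^{-5},\lambda^{-7}$. Next,
$$(\nabla-iT)^\dagger(\nabla-iT)=\nabla^\dagger\nabla-2Tp+T^2 .$$
So the dependence on $T_1,T_2,R$ involves only $c_1^\dagger c_1$, $c_2^\dagger c_2$, $p\,c_1^\dagger c_1$ and $p\,c_2^\dagger c_2$. The ninth operator is $\hat N_{\rm aux}$. ∎

Every state is a trace-norm limit of states that have full rank on some $W_K$, and each of these equals $e^{-h}$ for some $h$. Lemma 6(b) therefore gives the last claim of Theorem 1.

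**Remark 11** (An auxiliary mode is necessary). Let $\psi$ be the uniform superposition of the states $|m\rangle$ with $m\in\{9,18,27\}^n$. Suppose Gibbs states of $n$-mode quartic Hamiltonians $H_r$ converge to $|\psi\rangle\langle\psi|$. Their ground states, with energies $E_r$, then converge to $\psi$ up to phases. Normalize $H_r-E_r$ in the finite-dimensional space of polynomials of degree at most four, and pass to a limit $P\ne0$. Testing the eigenvalue equations against finite vectors gives $P\psi=0$.

Write $P=\sum_sa^{(s)}P_s(\hat N_1,\dots,\hat N_n)$. Here $a^{(s)}$ is the monomial of least degree that shifts the photon numbers by $s\in\{-4,\dots,4\}^n$, and $\deg P_s\le2$. For $m$ in the grid, the vectors $a^{(s)}|m\rangle$ are nonzero and mutually orthogonal. So each $P_s$ vanishes on the grid and is therefore zero, a contradiction.

## III. Reduction to Kerr networks

An *affine form* is a complex polynomial $\ell$ of degree at most one. We first replace each term $A^\dagger A$ by terms $(\ell^2)^\dagger\ell^2$, and then realize each of those with one Kerr mode.

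In this section, $H'\ge M$ is a quartic Hamiltonian on the existing modes. We write $|0\rangle$ for the vacuum of the newly added modes and $\Pi$ for the partial inner product with it.

**Lemma 12** (Convergence criterion). *Let $H\ge M$ be quartic on the existing modes, and let $H_\mu\ge M$ be quartic on a fixed larger set of modes. Assume the following as $\mu\to0$.*

*(i) If $\Psi_\mu\in\mathcal E(H_\mu)$ converges along a sequence of values of $\mu$, its limit is $\psi\otimes|0\rangle$ with $\psi\in\mathcal E(H)$.*

*(ii) For each finite vector $\psi$ there are vectors $\Psi_\mu\to\psi\otimes|0\rangle$ with $H_\mu[\Psi_\mu]\to H[\psi]$.*

*Then $H_\mu^{-1}\to H^{-1}\otimes|0\rangle\langle0|$ in norm.*

*Proof.* All the ellipsoids lie in the compact set $\mathcal E(M)$. By (i), $\mathcal E(H_\mu)$ is eventually contained in any neighbourhood of $\mathcal E(H)\otimes|0\rangle$.

Conversely, for every $\eta>0$ the compact set $\mathcal E(H)$ has a finite $\eta$-net consisting of finite vectors with $H[\psi]<1$. By (ii), each net point is eventually within $\eta$ of $\mathcal E(H_\mu)$. The Hausdorff distance thus tends to zero, and Lemma 5 applies. ∎

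To verify (i) we use two forms of lower semicontinuity. If $\Pi\Psi_\mu\to\psi$, then $H'[\psi]\le\liminf H'[\Psi_\mu]$, because the form is closed and $H'[\Pi\Psi_\mu]\le H'[\Psi_\mu]$. Also, if $\langle\chi|v_\mu\rangle\to\langle\chi|v\rangle$ for all finite $\chi$, then $\|v\|\le\liminf\|v_\mu\|$.

**Lemma 13** (From quadratic constraints to squares). *Let $r=2k$, and let $A=r^{-1/2}\sum_{s=1}^r\ell_s^2$ with affine forms $\ell_s$. Add modes $e_1,\dots,e_k$. With $\zeta=\exp(2\pi i/r)$, put*
$$u_s=\mu^{-1}\sum_{l=1}^k\exp\!\big(\pi is(2l-1)/r\big)\,e_l,\qquad Z_s=(\ell_s+u_s)^2,$$
$$H_\mu=H'+\sum_l\big(\hat N_{e_l}^2+\mu^{-3}\hat N_{e_l}\big)+\sum_sZ_s^\dagger Z_s .$$
*Then $H_\mu^{-1}\to(H'+A^\dagger A)^{-1}\otimes|0\rangle\langle0|$ in norm.*

*Proof.* We have $u_s^2=\mu^{-2}\sum_{l,l'}\zeta^{s(l+l'-1)}e_le_{l'}$. The integer $l+l'-1$ ranges over $1,\dots,r-1$, so $\sum_su_s^2=0$. Therefore
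$$\sum_sZ_s=\sqrt r\,A+2\sum_s\ell_su_s .$$

(i) If $\Psi_\mu\in\mathcal E(H_\mu)$, then $\|e_l\Psi_\mu\|\le\mu^{3/2}$. So a limit has the form $\psi\otimes|0\rangle$ with $\psi\in\mathcal D$, and $u_s\Psi_\mu\to0$. Tested against finite vectors, $\Pi\sum_sZ_s\Psi_\mu$ converges to $\sqrt rA\psi$. Hence
$$\|A\psi\|^2\le\liminf\frac1r\Big\|\sum_sZ_s\Psi_\mu\Big\|^2\le\liminf\sum_s\|Z_s\Psi_\mu\|^2 .$$
Adding the bound for $H'$ proves (i).

(ii) The finite vectors $r^{-1/2}A\psi-\ell_s^2\psi$ sum to zero over $s$. By discrete Fourier inversion they equal $\sum_{t=1}^{r-1}\zeta^{st}y_t$ for some finite vectors $y_t$. For each $t$, choose indices with $l_t+l_t'-1=t$, and put
$$\Psi_\mu=\psi\otimes|0\rangle+\frac{\mu^2}2\sum_ty_t\otimes e_{l_t}^\dagger e_{l_t'}^\dagger|0\rangle .$$
Whether or not $l_t=l'_t$, we have $u_s^2e_{l_t}^\dagger e_{l_t'}^\dagger|0\rangle=2\mu^{-2}\zeta^{st}|0\rangle$. Thus
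$$Z_s\Psi_\mu=r^{-1/2}A\psi\otimes|0\rangle+O(\mu).$$
The number terms contribute $O(\mu)$. So $H_\mu[\Psi_\mu]\to H'[\psi]+\|A\psi\|^2$. ∎

**Lemma 14** (From a square to a Kerr mode). *Let $\ell$ be an affine form. Add one mode $e$, and put*
$$H_\mu=H'+\hat N_e^2+\mu^{-4}e^{\dagger2}e^2+\mu^{-5}(e-\mu\ell)^\dagger(e-\mu\ell).$$
*Then $H_\mu^{-1}\to(H'+(\ell^2)^\dagger\ell^2)^{-1}\otimes|0\rangle\langle0|$ in norm.*

*Proof.* (i) If $\Psi_\mu\in\mathcal E(H_\mu)$, then $v_\mu=(e-\mu\ell)\Psi_\mu$ has norm at most $\mu^{5/2}$, and $\ell\Psi_\mu$ is bounded. So $e\Psi_\mu\to0$, and a limit has the form $\psi\otimes|0\rangle$. Moreover,
$$\mu^{-2}\Pi e^2\Psi_\mu-\ell^2\Pi\Psi_\mu=\mu^{-2}\Pi e\,v_\mu+\mu^{-1}\ell\,\Pi v_\mu .$$
Since $\Pi e$ is a contraction, the right side tends to zero when tested against finite vectors. Hence $\|\ell^2\psi\|\le\liminf\mu^{-2}\|e^2\Psi_\mu\|$. Adding the bound for $H'$ proves (i).

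(ii) Take $\Psi_\mu=(1+\mu\ell e^\dagger+\tfrac12\mu^2\ell^2e^{\dagger2})\,\psi\otimes|0\rangle$. Then $e^2\Psi_\mu=\mu^2\ell^2\psi\otimes|0\rangle$ and $(e-\mu\ell)\Psi_\mu=O(\mu^3)$. So $H_\mu[\Psi_\mu]\to H'[\psi]+\|\ell^2\psi\|^2$. ∎

**Theorem 15** (Universality of Kerr networks). *Every Hermitian $h$ on $W_K$ is simulated by Kerr networks on $7n+45$ modes.*

*Proof.* A symmetrized product of affine forms is a sum of two squares:
$$\tfrac12(\ell\ell'+\ell'\ell)=\big(\tfrac12(\ell+\ell')\big)^2+\big(\tfrac i2(\ell-\ell')\big)^2 .$$
An affine form counts as one such product, with $\ell'=1$. Each of $A_{1,k},A_2,A_3,A_4$ is one product. The operators $A_5,A_6,A_7,A_8$ are sums of $2$, $2$, $3$ and $n+2$ products, respectively. The total is $2n+12$.

Start from a Hamiltonian given by Theorem 10, and treat its terms $\lambda^{-1}A^\dagger A$ one at a time, absorbing scalar factors into the affine forms. If $A$ has $k$ products, apply Lemma 13 once and Lemma 14 $2k$ times. This adds $3k$ modes. Each $\mu$ is chosen after all earlier parameters, so the total change in the inverse can be made arbitrarily small.

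The final Hamiltonian is the sum of $M$, terms of degree at most two, and terms $\mu^{-4}e^{\dagger2}e^2$. It is a Kerr network on $n+9+3(2n+12)=7n+45$ modes. ∎

## IV. Tomography of quartic Gibbs states

**Theorem 16** (Reduction from general tomography). *Let $E>0$. Consider either the family of Theorem 10 or the Kerr networks on $7n+45$ modes. Suppose a measurement on $N$ copies learns every Gibbs state of this class with mean photon number at most $E$, to trace distance $\varepsilon$ with probability $2/3$. Then $N\ge N_{\rm all}(n,E,\varepsilon)$.*

*Proof.* Let $\rho$ be any $n$-mode state with mean photon number at most $E$, and put $\tilde\rho=\rho\otimes|0\rangle\langle0|$. Truncate $\rho$ to $W_K$ and move the lost weight to the vacuum. Mix in a little vacuum, and then a much smaller amount of the maximally mixed state on $W_K$. This approximates $\rho$ by states $e^{-h}$ with mean photon number strictly below $E$.

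By Theorem 10 or 15 and Lemma 6(b), there are Gibbs states $\rho_r\to\tilde\rho$ in the class, all with mean photon number at most $E$. Apply the given measurement to $\tilde\rho^{\otimes N}$, and call its output $\hat\rho$. With $\eta_r=D_{\rm tr}(\rho_r,\tilde\rho)$,
$$\Pr\big[D_{\rm tr}(\hat\rho,\tilde\rho)\le\varepsilon+\eta_r\big]\ge\tfrac23-N\eta_r .$$
Let $r\to\infty$, and trace out the auxiliary modes of $\hat\rho$. The resulting protocol learns $\rho$ to distance $\varepsilon$ with probability $2/3$. ∎

For integer $E$, every state on $W_{E+1}$ satisfies the photon constraint. This space has dimension $\binom{n+E}n$, so the lower bound of [18] gives the explicit estimate in Theorem 3. For $E=n$ we use $\binom{2n}n^2\ge16^n/(4n)$.

## V. Tomography with bounded dynamic range

Kronecker's theorem gives no bound on $T_1$ and $T_2$. For a quantitative result we replace it by an arithmetic argument.

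**Lemma 17** (Programming pure states with bounded couplings). *Let $D$ be a large integer, and let $\psi$ be a single-mode unit vector in $\operatorname{span}\{|m\rangle:D^2\le m<D^2+D\}$. There is a ten-mode quartic Hamiltonian of dynamic range $\exp(O(D\log^4D))$ whose Gibbs state is within trace distance $O(D^{-4})$ of $\psi\otimes|0\rangle$.*

*Proof.* We use (S1) with
$$n=1,\qquad\alpha=D,\qquad G=|\psi\rangle\langle0|,\qquad K=D^2+D,\qquad\delta=D^{-10}.$$

*Choice of $R$.* The numbers $\kappa_m^2$ form a Poisson distribution with mean $D^2$. By Stirling's formula they are $\Omega(1/D)$ on the support of $\psi$. So $R=O(\sqrt D)$ makes all $|z_{mj}|\le2$. The weights in (S5) then sum to $O(D^5)$.

Let $J=\lceil\log D\rceil$ and
$$I=\{(m,j):|m-D^2|\le D\log D,\ j<J\}.$$
By the Poisson tail bound and the growth of $J!$, the weight outside $I$ is smaller than any fixed power of $1/D$. It therefore suffices to achieve $|f-z|\le D^{-13}$ on $I$.

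*Choice of $L$.* Take $L=\omega+b^\dagger b+Ja^\dagger a$ with integer $\omega$. On $I$ its values are distinct and form a block of $S=O(D\log^2D)$ consecutive integers. Put $y=D^{14}$ and $X=y^{4\log D}$.

By [20], only $O(X/D^2)$ integers up to $X$ have no prime factor above $y$. The interval $[X/2,X]$ contains $\Omega(X/S)$ disjoint blocks of length $S$, so one of them contains no such integer. Choose $\omega\in[1,X]$ so that $L$ takes this block of values on $I$. Each value $l$ then has a prime factor $p_l>y>S$, which divides no other value in the block.

*Choice of $T_1,T_2$.* Let $P$ be the product of the values in the block. For integers $0\le t_l<p_l$, put $T=2\pi\sum_lt_lP/p_l$. For $l'\ne l$ the number $P/(p_{l'}l)$ is an integer, so
$$e^{iT/l}=\exp\!\big(2\pi i\,t_l(P/l)/p_l\big).$$
Since $P/l$ is invertible modulo $p_l$, these phases can be set independently to arbitrary $p_l$-th roots of unity. Choosing both $T_1$ and $T_2$ in this way gives $|f-z|\le2\pi/y\le D^{-13}$ on $I$.

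We have $T_1,T_2\le2\pi SX^S$, so $\log Y=O(D\log^4D)$. Take $\lambda=(\delta/Y)^C$. Then $M\le H\le(Y/\lambda)^{O(1)}M$, which is the claimed dynamic range.

*The Gibbs state.* Here $\Gamma_G=|\psi\rangle\langle\psi|/(1+M[\psi])$ has a single nonzero eigenvalue, of order $D^{-4}$. By Proposition 8, $H^{-1}$ is within $O(D^{-8})$ of $\Gamma_G\otimes|0\rangle\langle0|$. So the two lowest energies of $H$ satisfy $E_0=O(D^4)$ and $E_1=\Omega(D^8)$. By eigenvector perturbation, the ground state is within $O(D^{-4})$ of $\psi\otimes|0\rangle$. The excited states have total Gibbs weight at most
$$e^{E_0-E_1/2}\operatorname{Tr}e^{-M/2}=e^{-\Omega(D^8)}.\qquad∎$$

**Theorem 18** (Bounded dynamic range). *Fix a sufficiently small $\varepsilon>0$, and let $B\ge2$. Gibbs states of $n$-mode quartic Hamiltonians of dynamic range at most $B$ can be learned from $O(n^{12}\log^3(nB))$ copies. For $n=10$ and large $B$, every protocol needs $\Omega(\log B/(\log\log B)^5)$ copies.*

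*Proof. Lower bound.* Choose $D=\Theta(\log B/(\log\log B)^4)$ so that the Hamiltonians of Lemma 17 have dynamic range at most $B$. Suppose a protocol uses $N\le D$ copies; otherwise there is nothing to prove. Run it on copies of $\psi\otimes|0\rangle$, with $\psi$ as in that lemma. It learns $\psi$ to distance $\varepsilon+O(D^{-4})$ with probability at least $2/3-O(D^{-3})$. The pure-state bound of [18] gives $N=\Omega(D/\log D)$.

*Upper bound.* Let $B^{-1}M\le H\le BM$, and let $\rho$ be the Gibbs state of $H$. Testing on the vacuum gives $\operatorname{Tr}e^{-H}\ge e^{-B}$, and min–max gives $\operatorname{Tr}e^{-H/2}\le(1+2B)^n$. By Jensen's inequality,
$$\operatorname{Tr}\rho M\le B\operatorname{Tr}\rho H\le2B\log\frac{\operatorname{Tr}e^{-H/2}}{\operatorname{Tr}e^{-H}}\le6nB^2 . \tag{S6}$$

Suppose $H'$ is in the same class, with Gibbs state $\rho'$, and $\|M^{-1/2}(H-H')M^{-1/2}\|\le\eta$. Pinsker's inequality for the relative entropy $S$ gives
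$$4D_{\rm tr}(\rho,\rho')^2\le S(\rho\|\rho')+S(\rho'\|\rho)=\operatorname{Tr}(\rho-\rho')(H'-H)\le12nB^2\eta .$$
For $\eta=\varepsilon^2/(300nB^2)$, the trace distance is at most $\varepsilon/10$.

In this norm the Hamiltonians lie in a ball of radius $B$, in a real space of dimension $\binom{2n+4}4$. A volume argument therefore gives an $\varepsilon/10$-net of the Gibbs states whose size has logarithm $O(n^4\log(nB))$.

By (S6), all these states can be truncated to a common finite Fock cutoff with arbitrarily small error. The cost of hypothesis selection [19] does not depend on this cutoff. Running it on the net with accuracy $\varepsilon/2$ proves the upper bound. ∎
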